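# The Noisy Laplacian Hears the Embedding: an Inverse Theorem for Manifolds in Tubular Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what is contained in the bias that noise introduces into the Laplacian spectrum of a manifold. The clean spectrum is intrinsic, so it cannot detect how the manifold is bent in its ambient space. We show that the noisy spectrum can. For generic real-analytic submanifolds with chaotic geodesic flow, the low eigenvalues, viewed as functions of the noise amplitude, determine the submanifold up to a rigid motion. The result holds in every codimension and assumes neither symmetry nor knowledge of the metric. It covers generic analytic surfaces of genus at least two and generic analytic submanifolds of negative curvature. The proof extracts from the bias the distribution of curvature along every closed geodesic, and recovers the embedding from these distributions and their higher-order analogues.

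## 1. Introduction

In this paper, we reverse the usual question about noise in spectral manifold learning. Kokot, Murad and Meila (1) model noise of amplitude $r$ by the tube $T_r(\mathcal M)$ around a manifold $\mathcal M\subset\mathbb R^D$. They prove that, below a threshold of order $r^{-2}$, the Neumann eigenvalues of the tube equal those of $\mathcal M$ up to a small bias. Later work establishes stability for graph Laplacians of noisy samples (2; 3). In these results the bias is an error to be bounded.

However, the bias depends on something that the clean spectrum cannot see. Bending $\mathcal M$ without stretching it leaves its Laplacian unchanged, but changes its tubes. It is not obvious how much of this change is audible: by Weyl's tube formula, for example, the volume and boundary area of the tube remain intrinsic. We ask whether *the eigenvalues below the noise threshold determine $\mathcal M$ as a subset of $\mathbb R^D$*.

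**Contributions** Firstly, we show that they do, up to a rigid motion, for analytic manifolds that satisfy explicit nondegeneracy conditions and carry a suitable chaotic set of geodesics (Theorem 3.1). Secondly, we prove that these conditions are generic in the classes named in the abstract (Theorem 3.2). Thirdly, we identify the new spectral invariant behind the result, the distribution of normal curvature along each closed geodesic (Proposition 3.4). Finally, we give examples showing that the clean spectrum does not suffice, and that smooth manifolds can escape detection.

## 2. Notation and Background in Manifold Geometry

Unless stated otherwise, $\mathcal M\subset\mathbb R^D$ is a closed, connected, real-analytic submanifold of dimension $d\ge2$ and codimension $n=D-d$. Its Laplacian is $\Delta\ge0$ and its second fundamental form is $\mathrm{II}$. Primes refer to a second manifold $\mathcal M'\subset\mathbb R^D$, and dots denote derivatives. Rigid motions include reflections.

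**Laplacian operators** For $r$ below the reach, $L_r$ is the Neumann Laplacian of $T_r(\mathcal M)=\{y:\operatorname{dist}(y,\mathcal M)<r\}$. This is the unweighted noisy Laplacian of (1). Its ordered eigenvalues $\lambda_k(\mathcal M,r)$ converge to those of $\Delta$ as $r\to0$ (1, Theorem 3.1). We say that $\mathcal M$ and $\mathcal M'$ have the *same low spectrum* if, for each fixed $k$ and $N$,
$$\lambda_k(\mathcal M,r)-\lambda_k(\mathcal M',r)=O(r^N)\qquad(r\to0).$$
This condition involves only eigenvalues below the noise threshold.

### 2.1. The Geodesic Flow

Let $\pi:S\mathcal M\to\mathcal M$ be the unit tangent bundle, $\phi_t$ the geodesic flow, and $X$ its generator. The *normal curvature* is $\kappa(z)=|\mathrm{II}(z,z)|$ if $n\ge2$. If $n=1$, we choose a unit normal and let $\kappa$ be the signed normal curvature. In both cases $\kappa$ is even, meaning $\kappa(-z)=\kappa(z)$, and $X\kappa$ is odd.

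We put $f=\kappa^2$. On each fiber of $S\mathcal M$, the function $X^jf$ is a homogeneous polynomial of degree $j+4$.

### 2.2. Nondegenerate and Chaotic Manifolds

We call $\mathcal M$ *nondegenerate* if the following hold.

- **(N1)** Distinct unoriented closed geodesics, iterates included, have distinct lengths. The linearized Poincaré map of a prime closed geodesic does not have the eigenvalue $1$.
- **(N2)** Along each prime closed geodesic, $\kappa$ is an analytic Morse function. Its values at the critical points are nonzero and have distinct absolute values.
- **(N3)** The function $t\mapsto f(\phi_tz)$ determines $z\in S\mathcal M$.
- **(N4)** For almost every great circle in a fiber, $\kappa$ is analytic with $d\kappa\ne0$ on a neighborhood of that circle in $S\mathcal M$.
- **(N5)** Let $z(\theta)$ be an analytic arc in $\{\kappa\neq0\}$ with $\dot z\notin\mathbb RX$. Let $\chi$ be an analytic function of one variable such that $Y=(1+\chi(\kappa)X\kappa)^{-1}X$ is defined near the arc. If each $(Y^jf)(z(\theta))$ is a trigonometric polynomial of degree at most $j+4$, then the arc lies in a fiber.

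Condition (N5) says that no other arc imitates a great circle of a fiber, even after a certain change of time.

We call $\mathcal M$ *chaotic* if there is a nonempty compact set $\Lambda\subset S\mathcal M$ with the following properties.

- **(C1)** $\Lambda$ is the Hausdorff limit of closed orbits $\gamma_j\subset\Lambda$.
- **(C2)** No nonempty relatively open subset of $\Lambda$ lies in a regular analytic hypersurface.
- **(C3)** $X^2\kappa\ne0$ wherever $|\kappa|$ attains its maximum over $\Lambda$.

By Baire's theorem, (C2) also forbids covering such a subset by countably many analytic submanifolds of positive codimension.

## 3. Spectral Determination of the Noisy Manifold

### 3.1. The Low Spectrum Determines the Embedding

**Theorem 3.1** (Uniqueness). *Let $\mathcal M,\mathcal M'\subset\mathbb R^D$ be nondegenerate, and let $\mathcal M$ be chaotic. If they have the same low spectrum, then a rigid motion of $\mathbb R^D$ maps $\mathcal M$ onto $\mathcal M'$.*

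To state genericity, fix a closed connected analytic manifold $M$ of dimension $d\ge2$. Let $\mathcal B$ be a separable Banach space of analytic maps $M\to\mathbb R^D$ that is continuously and densely included in $C^\infty$. An example is given by the norm $\|\iota\|^2=\sum_ke^{\sqrt{\lambda_k}}|\hat\iota_k|^2$ in the eigenbasis of an analytic metric.

**Theorem 3.2** (Genericity). *For a residual set of embeddings $\iota\in\mathcal B$, the manifold $\iota(M)$ is nondegenerate, and it is chaotic whenever*

1. *its geodesic flow is Anosov, or*
2. *$d=2$ and some hyperbolic closed geodesic has a transverse homoclinic orbit.*

Both conditions are open. The first holds in negative curvature. The second holds on every surface of genus at least two, by Dinaburg's entropy bound and Katok's horseshoe theorem (4; 5). It also holds for an open dense set of analytic strictly convex surfaces in $\mathbb R^3$ (6, Theorem 5).

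**Corollary 3.3.** *Let $\mathcal M,\mathcal M'$ be nondegenerate and $\mathcal M$ chaotic. If $T_r(\mathcal M)$ and $T_r(\mathcal M')$ are Neumann isospectral for all $r$ in some open interval below both reaches, then $\mathcal M$ and $\mathcal M'$ are congruent.*

In other words, plots of eigenvalues against noise amplitude, such as those in (1, Figure 9), contain at the population level the entire shape of such a manifold.

### 3.2. From Eigenvalues to Geometry

Theorem 3.1 follows from three propositions, proved in Appendices A–C. In each, $\mathcal M$ and $\mathcal M'$ are nondegenerate and have the same low spectrum. By Weyl's law they have the same dimension.

**Proposition 3.4** (Curvature distributions). *There is a length-preserving bijection $\gamma\mapsto\gamma'$ between their prime closed geodesics, and*
$$\int_\gamma F(|\kappa|)\,dt=\int_{\gamma'}F(|\kappa'|)\,dt$$
*for every continuous function $F$.*

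The mechanism is centrifugal force. A wave of frequency $\zeta$ traveling along a geodesic is pushed towards the wall of the tube, and its energy shifts by $r^{-2}E(r^3\zeta^2\kappa)$ for a universal function $E$. Since $E$ is not a polynomial, the bias records infinitely many moments of $\kappa$.

**Proposition 3.5** (The metric). *If $\mathcal M$ is chaotic, there is an isometry $\sigma:\mathcal M\to\mathcal M'$ with $f'\circ d\sigma=f$.*

A distribution forgets the order in which values occur, and nothing tells us where on the manifold a given geodesic lies. Analytic continuation restores the order of the highest curvature peaks. The polynomial dependence of $f$ on direction then identifies which geodesics pass through a common point.

**Proposition 3.6** (The embedding). *If $\mathcal M$ is chaotic, every such $\sigma$ is the restriction of a rigid motion.*

In high codimension, the metric and $f$ are far from determining the embedding. The last step uses further terms of the bias to compare Euclidean distances between nearby points to every order.

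## 4. Examples

The first example shows that noise is essential to Theorem 3.1. The second shows how the low spectrum can fail without analyticity. Proofs are in Appendix D.

**Proposition 4.1.** *There are nondegenerate chaotic surfaces in $\mathbb R^5$ that are isometric but not congruent.*

**Proposition 4.2.** *Let $u_1,u_2\ge0$ be nonzero smooth functions on $\mathcal M$ with disjoint supports. The graphs of $u_1+u_2$ and $u_1-u_2$ in $\mathbb R^{D+1}$ have the same low spectrum and are not congruent.*

## 5. Discussion and Related Work

The direct spectral problem for thin tubes has a long history (8; 9; 10). Our effective operator is an instance of the operator separation of variables of Belov, Dobrokhotov and Tudorovskiy (11), who also discuss very short waves in curved tubes. What we add is a description of its terms of highest frequency order, at every order in $r$, that is precise enough to invert.

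The closest inverse theorem is due to Guillemin and Kazhdan (12). On a *given* negatively curved surface with simple length spectrum, the spectrum of a Schrödinger operator determines the potential. Cekić and Lefeuvre (13) prove results of this kind for connections. We follow their use of the trace formula (7), but here the metric is unknown as well. For analytic Euclidean domains, Zelditch (14) and Hezari and Zelditch (15) obtain uniqueness in generic classes from a single spectrum, assuming reflection symmetries. We use a one-parameter family of spectra and no symmetry. We know of no earlier theorem recovering a submanifold from the spectra of its tubes.

Several ideas in the proof come from elsewhere. Reading the widths of wells from the singularities of a distribution is familiar from semiclassical inverse problems (16). Lemma C.1 uses the mountain-climbing argument (17). Condition (N3) is in the spirit of Takens (18), and (N1) is of bumpy metric type (19; 6).

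Our result is in population, for uniform noise, and gives no stability estimate or sample complexity. It requires both manifolds to be nondegenerate. We leave open whether chaos is needed, and in particular whether the low spectrum determines an analytic closed curve.

# Appendix

## A. The Effective Operator

All series in $r$ are formal. A series $\sum r^aB_a$ of classical pseudodifferential operators of integer orders has *weight at least $p$* if $\operatorname{ord}B_a\le(2a-p)/3$ for all $a$. Its *weight-$p$ symbol* is the series of symbols of exactly these orders. Weights add under composition, and a commutator gains $3$.

Let $\Delta_V$ be the Neumann Laplacian of the unit ball in $\mathbb R^n$. Let $E(s)$ and $\psi_s>0$ be the lowest eigenvalue and unit eigenfunction of
$$A_s=\Delta_V+2sv_1 .$$
For $n\ge2$, put
$$Z_m(s)=-4\big\langle v_2\psi_s,\,(A_s-E(s))^{-m-1}v_2\psi_s\big\rangle,$$
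where the inverse acts on functions odd in $v_2$. Both $E$ and $Z_m$ are even and analytic on $\mathbb R$.

### A.1. Construction

Write points of the tube as $x+rv$, with $v\in N_x\mathcal M$ and $|v|\le1$, and let $\pi^*u(x,v)=u(x)$. Let $S_v$ be the shape operator, $J=\det(I-rS_v)$ and $G=(I-rS_v)^{-2}$. With $\nabla_i$ the horizontal covariant derivative,
$$L_r=-r^{-2}J^{-1}\operatorname{div}_vJ\nabla_v-J^{-1}\nabla_iJG^{ij}\nabla_j .$$
The boundary condition is the Neumann condition on each ball. Thus $r^2L_r=\Delta_V+r^2\Delta_H+R$, where the first two terms come from the Sasaki Laplacian of (1) and $R$ is the remainder.

**Lemma A.1.** *There are series of differential operators $W=\pi^*+O(r^3)$ and $K=\Delta+r^{-2}Q$, with $Q=O(r^3)$, such that $L_rW=WK$ and every $Wu$ satisfies the Neumann condition. The series $Q$ has weight at least $0$, with weight-$0$ symbol $E(r^3|\mathrm{II}(\xi,\xi)|)$.*

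*Proof.* We must solve
$$\Delta_VW+r^2(\Delta_HW-W\Delta)+RW=WQ.\tag{A.1}$$
At order $r^a$, this prescribes $\Delta_VW_a-\pi^*Q_a$ in terms of earlier coefficients. Averaging over each ball gives $Q_a$. Inverting $\Delta_V$ on functions of mean zero then gives $W_a$. The first source term is $R\pi^*=O(r^3)$.

Call a *monomial* an operator
$$u\mapsto r^a\operatorname{contr}\big(\Psi(v)\otimes\nabla^{j_1}\mathrm{II}\otimes\cdots\otimes\nabla^{j_l}\mathrm{II}\otimes\nabla^bu\big).$$
Here $\Psi$ is a smooth $O(n)$-equivariant map from the closed ball to $(\mathbb R^n)^{\otimes l}$. Normal indices are contracted with $\Psi$, and tangent indices in pairs. The monomial has *depth* $m=\sum j_i$ and *excess* $e=2a-3b-m$, so its weight is at least $e+m$.

Equivariance makes $\Psi$ horizontally parallel. Averaging and $\Delta_V^{-1}$ act only on $\Psi$. The other operations in (A.1) produce sums of monomials and never lower the excess:

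- In $r^2(\Delta_HW-W\Delta)$, placing one derivative on $u$ and one on the coefficients changes $e$ by $4-3-1=0$. Placing both on the coefficients raises $e$. Commuting $\Delta$ with $\nabla^b$ gives curvature terms with at most $b$ derivatives in total. By the Gauss equation these are monomials of higher excess.
- The vertical terms of $R$ raise $e$. Its horizontal terms carry $r^{2+l}$ with $l\ge1$, and two derivatives. They raise $e$ too, except for $-2r^3S_v^{ij}\nabla_i\nabla_j$ with both derivatives on $u$.
- In $WQ$ the excesses add. Each derivative that falls on a coefficient of $Q$ adds a further $2$.

By induction, all monomials of $W$ and $Q$ have $e\ge0$.

In the monomials with $e=0$, replace $\nabla^bu$ by $(i\xi)^{\otimes b}$, and call the resulting series $w$ and $q$. By the list above, they are universal power series in the normal vectors
$$a_j=r^3(2r^2)^j\,\nabla^j\mathrm{II}(\xi,\dots,\xi).$$
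Treating the $a_j$ as independent variables, they satisfy
$$\big(\Delta_V+2\langle v,a_0\rangle-i\mathsf D\big)w=qw,\tag{A.2}$$
where $\mathsf D$ is the derivation with $\mathsf Da_j=a_{j+1}$. At depth zero this is the perturbation series for the ground state of $\Delta_V+2\langle v,a_0\rangle$. Hence the depth-zero part of $q$ is $E(|a_0|)$. $\square$

The construction needs only smoothness. The tensors $\Psi$ in $Q$ are $O(n)$-invariant, hence are combinations of pairings. So the coefficients of $K$ are universal polynomials in the tensors $\langle\nabla^i\mathrm{II},\nabla^j\mathrm{II}\rangle$.

### A.2. Comparison of Two Embeddings

**Lemma A.2.** *Let $n\ge2$. Let $\iota,\iota'$ be analytic isometric embeddings of one manifold, with $f=f'$, that do not differ by a rigid motion. Then there are an even $m\ge2$ and an analytic function $h\not\equiv0$, a homogeneous polynomial of degree $m+4$ on each fiber, such that $Q-Q'$ has weight at least $m$ and weight-$m$ symbol*
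$$2^mr^{2m+6}\,Z_m\big(r^3|\mathrm{II}(\xi,\xi)|\big)\,h(\xi).$$

*Proof.* The analytic function
$$\mathcal D(x,y)=|\iota(x)-\iota(y)|^2-|\iota'(x)-\iota'(y)|^2$$
is not identically zero. Let $m+4$ be its least order of vanishing on the diagonal. By symmetry $m$ is even. A geodesic arc of length $t$ has squared chord $t^2-ft^4/12+O(t^5)$, so $m\ge2$.

For nonzero multi-indices, $-\frac12\partial_x^\alpha\partial_y^\beta\mathcal D$ on the diagonal is the difference of the products $\langle\partial^\alpha\iota,\partial^\beta\iota\rangle$ for the two embeddings. In coordinates, $\langle\nabla^i\mathrm{II},\nabla^j\mathrm{II}\rangle$ equals $\langle\partial^{i+2}\iota,\partial^{j+2}\iota\rangle$ plus a universal function of such products of lower total order. So these tensors agree when $i+j<m$.

Along a geodesic, the leading term of $\mathcal D$ is a multiple of $(t_1-t_2)^{m+4}$. Differentiating it gives, for $i+j=m$,
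$$\langle a_i,a_j\rangle-\langle a_i',a_j'\rangle=(-1)^{(i-j)/2}\,2^mr^{2m+6}h(\xi),$$
where $h$ is a nonzero multiple of the leading Taylor term of $\mathcal D$.

Monomials of depth less than $m$ therefore cancel in $Q-Q'$. Only those of depth $m$ and excess $0$ contribute at weight $m$. Write the depth-$m$ part of $q$ as
$$\sum_{i+j=m}c_{ij}(|a_0|^2)\langle a_i,a_j\rangle+\cdots,$$
where each omitted term has at least two factors $\langle a_i,a_j\rangle$ with $i+j>0$. The omitted terms cancel as well. It remains to prove that
$$c(s):=\sum_{i+j=m}(-1)^{(i-j)/2}c_{ij}(s^2)=Z_m(s).$$

Substitute $a_j=(\omega\partial_\theta)^j(se_1+\delta e_2\cos\theta)$ into (A.2), so that $\mathsf D=\omega\partial_\theta$. The omitted terms are $O(\delta^4)$. Hence the coefficient of $\delta^2\omega^m$ in the $\theta$-average of $q$ is $c(s)/2$.

On the other hand, expand $w=w_0+\delta w_1+\cdots$, where $w_0$ is a multiple of $\psi_s$. Since $q$ is even in $\delta$, the first-order equation gives
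$$w_1=-\sum_\pm e^{\pm i\theta}(A_s-E\pm\omega)^{-1}v_2w_0 .$$
Pair the second-order equation with $w_0$ and average in $\theta$. The averaged coefficient of $\delta^2$ in $q$ is then
$$-\sum_\pm\big\langle v_2\psi_s,(A_s-E\pm\omega)^{-1}v_2\psi_s\big\rangle .$$
Its coefficient of $\omega^m$ is $Z_m(s)/2$. $\square$

**Lemma A.3.** *The Taylor series of $E$ and of each $Z_m$ at $0$ have infinitely many nonzero terms.*

*Proof.* It suffices to show that neither function is a polynomial. For $E$, we have $|E(s)|\le2|s|$, while second-order perturbation theory gives a strictly negative coefficient of $s^2$.

Since $Z_m<0$, it is enough to show that $Z_m(s)\to0$ as $s\to\infty$. The rotation field $T=v_1\partial_2-v_2\partial_1$ commutes with $\Delta_V$ and preserves the boundary condition, so
$$(A_s-E)T\psi_s=2sv_2\psi_s.\tag{A.3}$$
For $s\ge1$, the Harnack and Schauder estimates for the Neumann problem at scale $s^{-1/2}$ give $|\nabla^j\psi_s|\le Cs^{j/2}\psi_s$ for $j=1,2$. The function $T\psi_s/\psi_s$ vanishes on $\{v_2=0\}$, so $|T\psi_s|\le Cs|v_2|\psi_s$.

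Pair (A.3) with the lowest eigenfunction of $A_s$ that is odd in $v_2$, chosen to have the sign of $v_2$. This shows that $A_s-E\ge2/C$ on odd functions. Hence $|Z_m(s)|\le C_m\|v_2\psi_s\|^2$.

Finally, test functions supported near $-e_1$ show that $E(s)/2s\to-1$. Since $v_2^2\le2(1+v_1)$ on the ball,
$$\|v_2\psi_s\|^2\le2\big(1+E(s)/2s\big)\longrightarrow0.\qquad\square$$

## B. Spectral Analysis

### B.1. Formal Traces

Let $H_0=\sqrt{1+\Delta}$. For a classical operator $B$, the equation $H_0U+UH_0=B$ has a unique classical solution, whose principal symbol is that of $B$ divided by $2|\xi|$. Indeed, one solves symbolically and then removes the smoothing error in the eigenbasis of $H_0$.

Solving $H^2=1+K$ order by order thus gives $H=H_0+V$ with $V=O(r)$. The series $V$ has weight at least $-1$, with symbol of that weight
$$\frac{E(r^3|\mathrm{II}(\xi,\xi)|)}{2r^2|\xi|}.\tag{B.1}$$
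Define $e^{-itH}$ by Duhamel's series, and $F(H)$ for Schwartz $F$ by Fourier inversion.

**Lemma B.1.** *If two smooth closed submanifolds have the same low spectrum, then $\operatorname{Tr}F(H)=\operatorname{Tr}F(H')$ for every Schwartz $F$. Conversely, if $K=K'$, they have the same low spectrum.*

*Proof.* Each coefficient of $e^{-itH}$ loses finitely many derivatives and grows polynomially in $t$. Also $F(H)=H^{-N}F_N(H)$, where $F_N(\mu)=\mu^NF(\mu)$. So each coefficient of $F(H)$ is smoothing, and its trace is a tempered distribution in $F$. We may therefore assume that $F$ has compact support.

The coefficients of the resolvent of $H$ are meromorphic, with poles at the eigenvalues $\mu$ of $H_0$. Let $\Pi_\mu$ be the corresponding formal Riesz projection. Stone's formula gives
$$F(H)=\sum_\mu\sum_{j\ge0}\frac{F^{(j)}(\mu)}{j!}(H-\mu)^j\Pi_\mu,$$
a finite sum at each order. Applying $\Pi_\mu$ to an orthonormal basis of the $\mu$-eigenspace gives a basis $e_i(r)$ of its range. In this basis $K$ acts by a matrix series $\mathsf K$, and the contribution of $\mu$ to the trace is determined by the series $\operatorname{tr}\mathsf K^j$.

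Truncate $We_i$ and $\mathsf K$ at high order. We obtain almost orthonormal functions $u_i$ in the domain of $L_r$ with
$$L_ru_i=\sum_l\mathsf K_{li}u_l+O(r^N).$$
The eigenvalues of $L_r$ converge to those of $\Delta$. So the spectral projection of $L_r$ for a small interval around $\mu^2-1$ maps the $u_i$ to an almost orthonormal basis of its range, in which $L_r$ has matrix $\mathsf K+O(r^N)$. Thus $\operatorname{tr}\mathsf K^j$ is the asymptotic expansion of the $j$th power sum of the eigenvalues in this cluster. Both claims follow. $\square$

### B.2. The Contribution of a Closed Geodesic

Assume (N1), and let $\gamma$ be a prime closed geodesic of length $\ell$. This length is isolated: closed geodesics with other lengths tending to $\ell$ would accumulate on $\gamma$, contrary to the condition on its Poincaré map. Choose $\rho\in C_c^\infty(0,\infty)$ equal to $1$ near $\ell$, with no other length in its support. For a family of operators $B(t)$, put
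$$I[B](\zeta)=e^{-i\ell\zeta}\operatorname{Tr}\int\rho(t)e^{it\zeta}B(t)e^{-itH_0}\,dt .$$
Let $\mathcal C$ be the set of pairs $(\ell,z)$, with $z$ a unit covector along $\gamma$ in either direction.

**Lemma B.2.** *Let $B$ be a finite product of factors $\zeta^{-b}U(t)+c$, where $U(t)$ is a smooth family of classical operators of order $b$ and $c$ is constant. Define the symbol of such a factor as the principal symbol of $U(t)$ plus $c$. As $\zeta\to\infty$:*

1. *$I[B]$ tends to $c_\gamma$ times the mean over $\mathcal C$ of the product of the symbols, where $c_\gamma\ne0$ does not depend on $B$.*
2. *If $k$ of the symbols vanish on $\mathcal C$, then $I[B]=O(\zeta^{-k/2})$.*

*Proof.* Part 1 is the trace formula of (7) with a pseudodifferential factor inserted. The two orientations of $\gamma$ have the same coefficient.

In the proof of that formula, rescaling frequencies by $\zeta$ turns $I[B]$ into an oscillatory integral with clean critical manifold $\mathcal C$. Three expansions are involved: composition of symbols, their action on the parametrix of $e^{-itH_0}$, and stationary phase. In each, a term of relative order $\zeta^{-j}$ takes at most $2j$ derivatives of the symbols. Replacing a principal symbol by a lower-order term costs at least $\zeta^{-1}$. A term of total order $\zeta^{-j}$ with $2j<k$ therefore contains one of the vanishing symbols undifferentiated, and is zero on $\mathcal C$. $\square$

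**Lemma B.3.** *Let $\nu$ be a finite sum of pushforward measures $|g|_*(h\,dt)$, where $g,h$ are real-analytic on a circle and $g$ is nonconstant. If infinitely many moments of $\nu$ vanish, then $\nu=0$.*

*Proof.* Suppose $\nu\ne0$, and let $c_*$ be the top of its support. There are no atoms, and just below $c_*$ the density has a nonzero Puiseux expansion. It therefore has constant sign on an interval ending at $c_*$. This interval dominates all sufficiently high moments. $\square$

*Proof of Proposition 3.4.* The clean spectra agree. The positive singularities of the wave trace are lengths of closed geodesics (7), and by Lemma B.2 every prime length is a singularity. So a prime length $\ell$ of $\mathcal M$ equals $j\ell'$ for a prime length $\ell'$ of $\mathcal M'$. In turn $\ell'$ is a length of $\mathcal M$, and (N1) forces $j=1$. This gives the bijection.

Put $V(t)=e^{-itH_0}Ve^{itH_0}$. By Egorov's theorem and the Magnus expansion,
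$$e^{-itH}=e^{\Omega(t)}e^{-itH_0},\qquad\Omega(t)=-i\int_0^tV(t_1)\,dt_1+\cdots .$$
The omitted terms are integrals of iterated commutators of the $V(t_i)$, and have weight at least $1$. By (B.1), the symbol of $\Omega$ of weight $-1$, evaluated on $\mathcal C$ at frequency $\zeta$, is $-i\Theta$, where
$$\Theta(r,\zeta)=\frac1{2r^2\zeta}\int_\gamma E(r^3\zeta^2\kappa)\,dt .$$

Consider the coefficient of $r^a$ in $\Omega+i\Theta$. It either has order at most $2a/3$, or equals $\zeta^{(2a+1)/3}$ times a factor whose symbol vanishes on $\mathcal C$. In the second case, the gain $\zeta^{-1/2}$ from Lemma B.2 outweighs the extra $\zeta^{1/3}$. Expanding the exponential, the coefficient of $r^a$ in
$$e^{i\Theta}I[e^\Omega]=I[e^{\Omega+i\Theta}]$$
is $O(\zeta^{2a/3})$. The same holds for $\mathcal M'$.

By Lemma B.1, the two manifolds have the same series $I[e^\Omega]$. Suppose $\Theta'-\Theta$ has a first nonzero coefficient, at $r^a$. Then the coefficient of $r^a$ in $(e^{i\Theta'}-e^{i\Theta})I[e^\Omega]$ is asymptotic to a nonzero multiple of $\zeta^{(2a+1)/3}$, a contradiction. So $\Theta=\Theta'$.

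By Lemma A.3, $\int_\gamma\kappa^{2j}=\int_{\gamma'}\kappa'^{2j}$ for infinitely many $j$. Lemma B.3 finishes the proof. $\square$

**Lemma B.4.** *In Lemma A.2, suppose the two embeddings are nondegenerate and have the same low spectrum. Then $\kappa_*(h\,dt)=0$ on every prime closed geodesic $\gamma$.*

*Proof.* Now $H_0=H_0'$ and $\Theta=\Theta'$. Subtracting the equations for $H$ and $H'$ shows that $V-V'$ has weight at least $p=m-1$. Its weight-$p$ symbol is that of Lemma A.2 divided by $2r^2|\xi|$. Hence $\Omega-\Omega'$ has weight at least $p$. Its weight-$p$ symbol on $\mathcal C$ is a nonzero constant times
$$r^{2m+4}\int_\gamma Z_m(r^3\kappa)\,h\,dt.\tag{B.2}$$
The two orientations give the same value because $h$ is even.

Suppose (B.2) has a first nonzero coefficient, at $r^a$. Expand
$$0=I\big[e^{\Omega+i\Theta}-e^{\Omega'+i\Theta}\big]$$
into products containing exactly one factor $\Omega-\Omega'$. At order $r^a$, that factor alone contributes a term asymptotic to a nonzero multiple of $\zeta^{(2a-p)/3}$. Every other product contains an earlier coefficient of $\Omega-\Omega'$, whose weight-$p$ symbol vanishes on $\mathcal C$. By the estimate in the preceding proof, it contributes $o(\zeta^{(2a-p)/3})$.

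This contradiction shows that (B.2) vanishes. Apply Lemmas A.3 and B.3. $\square$

## C. Recovery of the Manifold

### C.1. Two Lemmas

At a critical point of a function of one variable, the *width* is the distance between the two nearby points at level $c$, regarded as a germ in $c$.

**Lemma C.1.** *Let $\kappa,\kappa'$ be functions on $\mathbb R/\ell\mathbb Z$ as in (N2), with $|\kappa|_*dt=|\kappa'|_*dt$.*

1. *Their critical points correspond bijectively so that $|\kappa|$ and $|\kappa'|$ have the same value, type and width at corresponding points, and hence the same second derivative.*
2. *Let $c>0$ lie in the range of $\kappa$ and be a regular value of $|\kappa|$. For each component of $\{\kappa<c\}$ there are a sign $\varepsilon$ and a component of $\{\varepsilon\kappa'<c\}$ whose length is the same germ in $c$.*

*Proof.* The measure of $\{|\kappa|<c\}$ is analytic at positive regular values. At a local minimum value it is an analytic function plus the width, which is present only above that value. At a local maximum value it is an analytic function minus the width, present only below. Widths have square-root singularities, so part 1 follows.

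For part 2, consider
$$\Gamma=\{(t,w)\in(\mathbb R/\ell\mathbb Z)\times(0,\ell):\kappa(t)=\kappa(t+w)\},\qquad P(t,w)=(\kappa(t),w).$$
Two distinct points at one level are never both critical. Hence $\Gamma$ is a regular analytic curve and $P:\Gamma\to\mathbb R\times(0,\ell)$ is a proper immersion.

Let $(t_-,t_+)$ be the component and $t_0$ its minimum point. The pairs at equal level in $[t_-,t_0]\times[t_0,t_+]$ form a compact one-dimensional manifold. Its only boundary points are $(t_0,t_0)$ and $(t_-,t_+)$, so an arc joins them.

By part 1, there is a sign $\varepsilon$ such that $\varepsilon\kappa'$ has a local minimum with the same value and width as $\kappa$ at $t_0$. Define $\Gamma'$ and $P'$ from $\varepsilon\kappa'$. An initial piece of the image of our arc under $P$ lifts to $\Gamma'$. The lift continues along the whole arc and slightly beyond. Indeed, properness supplies a limit point, and two regular analytic curves whose intersections accumulate at a point coincide near it.

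The two points of the lifted pair start together and stay at levels below $c$ until the end. They finish at level $c$, at distance $t_+-t_-$. Together they have swept out the interval between their final positions, so this interval is the required component. $\square$

**Lemma C.2.** *Let $\mathcal M$ be nondegenerate, $U\subset\mathcal M$ open and connected, and $h$ an even analytic function on $SU$. If $h=\chi(\kappa)X\kappa$ on a nonempty open subset of $\{\kappa\ne0\}$, with $\chi$ analytic, then $h=0$.*

*Proof.* The identity $d(h/Xf)\wedge df=0$ extends meromorphically to the connected manifold $SU$. Choose a great circle in $SU$ as in (N4). Near each of its points, $\kappa$ is a coordinate and $h/X\kappa$ is a meromorphic function of $\kappa$ alone.

Following half the circle, from $z$ to $-z$, continues this one-variable germ along a closed path in $\mathbb R$. Such a continuation returns to the same germ. So $h/X\kappa$ is even near $\pm z$. It is also odd, and therefore vanishes. $\square$

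### C.2. Proof of Proposition 3.5

**Peaks** Let $\bar c=\max_\Lambda|\kappa|>0$. If $n=1$, choose the normal so that $\bar c=\max_\Lambda\kappa$. By (C3), there are $\delta,\eta>0$ with $X^2|\kappa|\le-2\eta$ on $\Lambda\cap\{|\kappa|\ge\bar c-\delta\}$.

Call $z\in S\mathcal M$ a *peak* if
$$X\kappa(z)=0,\qquad X^2\kappa(z)<-\eta,\qquad|\kappa(z)-\bar c|<\delta .$$
Peaks form an analytic hypersurface $\Sigma$ transverse to the flow. Define $\Sigma'$ with the same constants, for either choice of normal if $n=1$.

Shrink $\delta$. By the holomorphic Morse lemma and compactness, for every peak $z$ of either manifold the two small solutions of $\kappa(\phi_tz)=c$ are
$$t=\alpha_z(c)\pm\beta_z(c)\sqrt{\kappa(z)-c}.\tag{C.1}$$
Here $\alpha_z,\beta_z$ are holomorphic and uniformly bounded on the disc $\mathbb D=\{|c-\bar c|<\delta\}$, and depend analytically on $z$. Moreover $\alpha_z(\kappa(z))=0$, and $\beta_z>0$ for real $c$.

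**Matching along closed orbits** By (C2), $\Lambda\cap\Sigma$ is infinite. So for large $j$ the orbit $\gamma_j$ of (C1) has at least three peaks. List them cyclically as $z_i$, at times $t_i$ and with heights $c_i$.

By Proposition 3.4 and Lemma C.1, all critical points of $|\kappa|$ on $\gamma_j$, and of $|\kappa'|$ on $\gamma_j'$, above $\bar c-\delta$ are maxima with second derivative at most $-2\eta$. Take $c>\bar c-\delta$ below all their values. The component of $\{\kappa<c\}$ between $z_i$ and $z_{i+1}$ has length
$$t_{i+1}-t_i+\alpha_{z_{i+1}}(c)-\alpha_{z_i}(c)-\beta_{z_i}(c)\sqrt{c_i-c}-\beta_{z_{i+1}}(c)\sqrt{c_{i+1}-c}.$$
The matching component from Lemma C.1 has a length of the same form.

The function $1$ and square roots with distinct branch points in $\mathbb D$ are linearly independent over the holomorphic functions, as one sees by circling each branch point. So the matching component lies between the partners $z_i',z_{i+1}'$ of our two peaks, and the holomorphic parts of the two lengths agree.

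Consecutive components share a peak, so the sign $\varepsilon$ does not depend on $i$. Passing to a subsequence and choosing the normal of $\mathcal M'$, we may take $\varepsilon=1$. After possibly reversing $\gamma_j'$, the $z_i'$ occur in the same cyclic order as the $z_i$. Differentiating the holomorphic parts in $c$ shows that
$$\chi_j=\dot\alpha_{z_i'}-\dot\alpha_{z_i}$$
does not depend on $i$.

Along a subsequence, $\chi_j$ converges locally uniformly on $\mathbb D$ to some $\chi$. Every $z\in\Lambda\cap\Sigma$ is a limit of peaks of the $\gamma_j$. It therefore has a partner $z'\in\Sigma'$ with
$$\kappa'(z')=\kappa(z),\qquad\beta_{z'}=\beta_z,\qquad\dot\alpha_{z'}=\dot\alpha_z+\chi.\tag{C.2}$$

**A local map** Equations (C.2) define an analytic subset of $\Sigma\times\Sigma'$. Split it into countably many analytic submanifolds on which the projection to $\Sigma$ has constant rank. Their images cover $\Lambda\cap\Sigma$, so by (C2) one has full rank. This gives an analytic solution $z\mapsto z'$ of (C.2) on an open subset of $\Sigma$.

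By (C.1) and (C.2), $z'$ determines the germ of $t\mapsto\kappa(\phi_tz)$. So (N3) makes this solution injective. After shrinking its domain, it is a diffeomorphism onto an open set. For small $t$, define
$$\Phi(\phi_tz)=\phi'_{t'}z',\qquad t'=t+\int_{\kappa(z)}^{\kappa(\phi_tz)}\chi(c)\,dc .$$
This is a local analytic diffeomorphism satisfying
$$f'\circ\Phi=f,\qquad d\Phi(Y)=X',\qquad Y=(1+\chi(\kappa)X\kappa)^{-1}X .$$

**The map is an isometry** We have $Y^jf=(X'^jf')\circ\Phi$. Apply (N5) to the preimage of a small arc of a great circle in a fiber of $S\mathcal M'$. It follows that $\Phi^{-1}$ preserves fibers. Locally, then, $\pi'\circ\Phi=\sigma\circ\pi$ for an analytic diffeomorphism $\sigma$. Differentiating along $X$ gives
$$d\sigma(z)=(1+\chi(\kappa)X\kappa)\,\Phi(z).$$
So the even analytic function $|d\sigma(z)|-1$ equals $\chi(\kappa)X\kappa$ on an open set. By Lemma C.2 it vanishes. Thus $\sigma$ is a local isometry, $\Phi=d\sigma$, and $f'\circ d\sigma=f$.

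A local isometry between complete analytic manifolds extends to an isometry of their universal covers (20, Chapter VI, §6). The extension preserves $f$ by analyticity. By (N3) on both manifolds, two unit vectors have the same projection to $S\mathcal M$ exactly when their images have the same projection to $S\mathcal M'$. Hence the extension descends to an isometry $\mathcal M\to\mathcal M'$. $\square$

### C.3. Proof of Proposition 3.6 and Theorem 3.1

Identify the two manifolds by $\sigma$. If $n=1$, then $\kappa'=\pm\kappa$ with a single sign, by analyticity. The fundamental theorem of hypersurfaces gives the claim.

Let $n\ge2$, and suppose the embeddings do not differ by a rigid motion. Take $h\not\equiv0$ from Lemma A.2. By Lemma B.4, on each prime closed geodesic and at each regular value $c$,
$$\sum_{\kappa(t)=c}\frac{h(t)}{|\dot\kappa(t)|}=0 .$$
Near a critical value, the solutions away from the critical point contribute an analytic function. It vanishes on the side where the two nearby solutions are absent, and hence on both sides. So $h/\dot\kappa$ takes equal values at the two nearby solutions.

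On each monotone arc, $h/\dot\kappa$ is an analytic function of $\kappa$. We have just shown that these functions agree for consecutive arcs. Their domains are intervals, so they glue successively to one function. Thus, along the closed geodesic, $h/X\kappa$ depends only on $\kappa$.

By (C1), $h/X\kappa$ takes equal values at any two points of $\Lambda$ with the same $\kappa>0$ and with $X\kappa\ne0$. Fix such a point, and define $\chi$ by $h=\chi(\kappa)X\kappa$ along a short piece of its orbit. This identity then holds on $\Lambda$ near the point, and by (C2) on a full neighborhood. Lemma C.2 gives $h=0$, a contradiction.

This proves Proposition 3.6. Together with Proposition 3.5, it proves Theorem 3.1. $\square$

*Proof of Corollary 3.3.* In the coordinates $(x,v)$, the Dirichlet form and the inner product depend analytically on $r$. The eigenvalues can therefore be listed as analytic functions of $r>0$ below the reach (21, Chapter VII). Distinct branches from the two lists meet at only countably many $r$. Comparing the spectra at any other point of the interval shows that the lists coincide, with multiplicities. So the spectra agree for all small $r$, and Theorem 3.1 applies. $\square$

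## D. Genericity and Examples

### D.1. Proof of Theorem 3.2

We use parametric transversality in the following form. Let $\mathcal F(\iota,y)\in\mathbb R^k$ be smooth, with $y$ in a finite-dimensional manifold. Outside a meager set of $\iota$, the derivative $D_y\mathcal F$ is onto at every zero where the full derivative is onto. In particular, there are no such zeros if the equations outnumber the variables $y$.

Since $\mathcal B$ is dense in $C^\infty$, surjectivity may be checked with smooth normal variations $\nu$ of $\iota$, as in (6). We identify the unit tangent bundles of different metrics by rescaling, and write $\delta$ for the first variation.

**Variations** The metric varies by $-2\langle\nu,\mathrm{II}\rangle$, and
$$\delta f(z)=2\langle\mathrm{II}(z,z),\nabla^2\nu(z,z)\rangle+O(|\nu|).\tag{D.1}$$
Suppose that $\nu=O(t^{j+2})$ and $d\nu=O(t^j)$ along the geodesic of $z$. The Christoffel symbols then vary by $O(t^j)$, so $\phi_tz$ varies by $O(t^{j+1})$. Hence
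$$\delta\big(f(\phi_tz)\big)=2\big\langle\mathrm{II}(z,z),\partial_t^2\nu(\pi\phi_tz)\big\rangle+O(t^{j+1}).\tag{D.2}$$
Where $\kappa\ne0$, we can therefore vary $X^jf(z)$ without changing the lower derivatives. If $n=1$, the corresponding formulas for $\kappa$ allow this at every point.

If $\nu$ vanishes to second order at a point, cutting it off at distance $\epsilon$ leaves its jet there unchanged and makes the variation of $X$ uniformly $O(\epsilon)$. The displacement of a nondegenerate closed orbit, or of a transverse homoclinic orbit, is then negligible in checking surjectivity.

**(N1)** The length of a curve varies by $-\int\langle\nu,\mathrm{II}(\dot\gamma,\dot\gamma)\rangle\,dt$. On a closed geodesic $\kappa\not\equiv0$, so its zeros are isolated.

The cokernel of the linearized equation for a prime closed geodesic consists of its periodic normal Jacobi fields $\mathcal J$. A variation vanishing on $\gamma$ pairs with $\mathcal J$ to give $-\int\langle\nabla_{\mathcal J}\nu,\mathrm{II}(\dot\gamma,\dot\gamma)\rangle\,dt$. This can be made nonzero by supporting $\nu$ near a simple point of $\gamma$ where $\mathcal J$ and $\kappa$ do not vanish. So generically all prime closed geodesics satisfy the Poincaré map condition.

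Such geodesics form countably many smooth local families over $\mathcal B$. A variation supported near a point of just one of two geodesics changes the ratio of their lengths. Generically, then, all these ratios are irrational.

**(N2)** Along each family, we exclude $\mathrm{II}(\dot\gamma,\dot\gamma)=0$ if $n\ge2$, and $\kappa=X\kappa=0$ if $n=1$. We then exclude $X\kappa=X^2\kappa=0$. Each system has at least two independently variable equations in one variable $t$.

The critical values now depend smoothly on $\iota$. Two critical points satisfy $z_1\ne\pm z_2$, so $\nabla^2\nu(z_1,z_1)$ and $\nabla^2\nu(z_2,z_2)$ can be chosen independently. This separates their values of $f$.

**(N3)** Suppose $z_1\ne z_2$ give the same function. Since $\mathcal M$ contains no straight line, we can flow to a time when $f\ne0$ and the base points differ. By (D.2), the equations $X^jf(z_1)=X^jf(z_2)$ for $0\le j\le4d-2$ vary independently there. These are $4d-1$ equations in $4d-2$ variables.

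**(N4)** In (D.1), quadratic terms of $\nu$ vary the vertical differential of $f$ arbitrarily where $\kappa\ne0$. Cubic terms vary the horizontal differential arbitrarily, without changing the vertical one. So generically $\kappa$ is Morse on $\{\kappa\ne0\}$, and on all of $S\mathcal M$ if $n=1$. If $n\ge2$, the section $z\mapsto\mathrm{II}(z,z)$ is generically transverse to zero. The points to be avoided thus lie in countably many submanifolds of codimension at least two, which almost every great circle misses.

**(N5)** Suppose an arc violates the condition. After restricting it, its base curve $x(\theta)$ is regular, and either $\dot x$ is nowhere parallel to $z$ or it is everywhere parallel to $z$. In both cases there is a smooth local function $g$ on $\mathcal M$ with
$$g(\pi\phi_tz(\theta))=c(\theta)t^2+O(t^3),\qquad c\ne0 .$$
In the first case, take the square of a defining function of a hypersurface containing the curve and transverse to $z$. In the second, $\dot z\notin\mathbb RX$ means that the curve has nonzero geodesic curvature. Take a defining function of a hypersurface containing the curve and transverse to its geodesic curvature vector.

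Apply (D.2) to $\nu=g^{k+1}\nu_0$, with $k\ge1$ and $\nu_0$ an arbitrary normal field. This varies $X^{2k}f$ along the arc by an arbitrary function of $\theta$, and leaves the lower derivatives unchanged. The same is true of $Y^{2k}f$, whose variation is $(1+\chi(\kappa)X\kappa)^{-2k-1}\delta X^{2k}f$.

Now require, for $k=1,\dots,2d+1$, that the $N$-jet in $\theta$ of $(Y^{2k}f)(z(\theta))$ be that of a trigonometric polynomial of degree at most $2k+4$. These are $(2d+1)N-O_d(1)$ independently variable equations. They involve only the $N$-jet of the arc and the $(N+4d+2)$-jet of $\chi$, which together have $2dN+O_d(1)$ parameters. For large $N$, the embeddings admitting such an arc form a meager set.

**Chaos** A hyperbolic basic set satisfies (C1), by transitivity and the closing lemma (22). In the Anosov case take $\Lambda=S\mathcal M$. Then (C2) is immediate, and (C3) holds because $\kappa$ is Morse on $\{\kappa\ne0\}$.

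In the second case, continue one closed orbit and one transverse homoclinic orbit over each member of a countable open cover. As for (N2), generically $X\kappa$ and $X^2\kappa$ have no common zero on these orbits where $\kappa\neq0$. By the Smale–Birkhoff theorem (22), the union of the two orbits is contained in basic sets that are arbitrarily close to it. A sufficiently close one satisfies (C3).

Every point of this basic set is a limit of other points of the set along its stable curve, its unstable curve, and its orbit. These three directions span the tangent space of $S\mathcal M$, which gives (C2). $\square$

### D.2. Proofs for Section 4

*Proof of Proposition 4.1.* Consider embeddings $\iota\in\mathcal B$ of a genus two surface in $\mathbb R^4$ with $|\iota_1|<3$ and $\kappa$ nowhere zero. They form a nonempty open set, as one sees by approximating a surface in the unit sphere. The embeddings
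$$(\iota,0),\qquad(\cos\iota_1,\sin\iota_1,\iota_2,\iota_3,\iota_4)$$
induce the same metric. Their squared normal curvatures are $f$ and $f+d\iota_1(z)^4$. These have different integrals over the unit tangent bundle, so the images are not congruent.

The variation of the extra term involves only $\nu$ and its first derivative along $z$. In every variation used in Appendix D.1, it therefore vanishes to higher order than the leading term of (D.1) or (D.2). So that proof applies to both embeddings, and both are nondegenerate and chaotic for a residual set of $\iota$. $\square$

*Proof of Proposition 4.2.* Near every point, the natural map between the graphs is either the identity or the reflection in the last coordinate. It is thus an isometry under which $K=K'$, and Lemma B.1 gives equality of the low spectra.

With respect to the common volume measure, the variances of $u_1+u_2$ and $u_1-u_2$ differ by four times the product of the means of $u_1$ and $u_2$. Hence $\iint|x-y|^2\,dx\,dy$ differs on the two graphs, and they are not congruent. $\square$
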